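# Closed-Form Estimation in Linear Gaussian Models Attaining the Full-Data Cramér–Rao Bound at Vanishing Transmission Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study remote parameter estimation in a linear model with known regressors and Gaussian noise of known covariance, where the sensor either forwards its current measurement or stays silent. The stochastic scheduler of Han *et al.* yields a closed-form maximum likelihood estimator (MLE), but loses a fixed fraction of the Fisher information when the transmission probability is bounded away from one. We remove this loss by letting the sensor keep a running statistic of the withheld data. The MLE remains closed-form and recursive. If the smallest eigenvalue of the full-data information $J_N$ diverges, the MLE can be made strongly consistent, eventually exactly unbiased, and asymptotically efficient with respect to $J_N$, using $o(\omega_N\ln\det J_N)$ expected packets for any prescribed $\omega_N\to\infty$. For bounded regressors, no causal protocol retains all the information asymptotically with $O(\ln\det J_N)$ expected packets. For bounded, persistently exciting regressors and small $\varepsilon$, retaining a fraction $1-\varepsilon$ of the information takes $\Theta(\varepsilon^{-1}\ln N)$ expected packets as $N\to\infty$, with model-dependent constants. Under the same assumptions, schedulers that do not use past withheld data need $\Omega(N)$ packets.**

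***Index Terms*—Sensor scheduling, maximum likelihood estimation, Cramér–Rao bounds, event-based communication.**

## I. Introduction

Radio transmission dominates the energy budget of many wireless sensors, and much of its cost is paid per packet. It is therefore natural to let a sensor discard some measurements and to ask how much accuracy is lost. We consider this question for a fixed parameter observed through a linear Gaussian model, when every packet carries an unmodified current measurement.

The usual approach is to send measurements that are far from a reference known to the estimator. For example, You *et al.* [2] analyzed the maximum likelihood estimator (MLE) under a deterministic threshold, and Berberidis *et al.* [3] used related censoring rules for large regressions. Han *et al.* [1] replaced the threshold by the Gaussian-shaped random trigger of [4]. They obtained a closed-form MLE and showed that, under persistent excitation, it asymptotically attains the Cramér–Rao lower bound (CRLB) of the *received* data. This bound exceeds the CRLB of the full data, and their MLE is biased in general. Other Gaussianity-preserving triggers have been developed for state estimation [5], [6].

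The full-data bound has been reached by changing what is transmitted. Fellouris [7] used one-bit messages generated from local statistics of continuous processes. Recently, Liu *et al.* [8] attained the full-data CRLB for persistently excited ARX systems by sending, at every step, one bit about a local least squares estimate. In another direction, Ma *et al.* [9] showed that a few selected raw samples can be very informative if the selector knows the true parameter.

We show that selection alone reaches the full-data bound, without knowledge of the parameter and without giving up the closed form. Our sensor reverses the usual rule: it favors a measurement that *agrees* with the data it has withheld. Such a measurement behaves exactly like a Gaussian observation with reduced noise. Let $J_N$ denote the Fisher information of all $N$ measurements. Our results are the following.

1) We construct a family of schedulers under which the MLE is closed-form and recursive. Given the transmission times, it is exactly Gaussian with mean equal to the true parameter, once the received information matrix is invertible (Theorem 1).
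2) If $\lambda_{\min}(J_N)\to\infty$, a member of the family attains the full-data CRLB asymptotically with $o(\omega_N\ln\det J_N)$ expected packets, for any given $\omega_N\to\infty$ (Theorems 2 and 3). Neither persistent excitation nor bounded regressors are needed.
3) For bounded and persistently exciting regressors, which is the setting of [1], $O(\varepsilon^{-1}\ln N)$ expected packets retain a fraction $1-\varepsilon$ of $J_N$ at all large $N$ (Theorem 4).
4) For bounded regressors, both orders are optimal among all causal protocols, even those with arbitrary packet contents (Theorem 5). In the setting of item 3, the schedulers of [1], [2] need a linear number of packets when $\varepsilon\le1/4$ (Proposition 1).

Several tools come from earlier work. The Gaussian-shaped trigger is from [1], [4]; we apply it to transmission instead of silence, as in rejection sampling. Dividing Gaussian data into independent parts is related to data fission [10]. The design in Section IV adapts the barrier method of spectral sparsification [11] and online row sampling [12]. There the weights are chosen freely, whereas here each weight must be the true precision of a selected measurement. The design in Section V confines a walk by preserving a stationary density, an idea used in [13], [14], with a step that is a variant of the guided Metropolis walk [15].

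Section II states the problem and the scheduler, and Section III derives the MLE. Section IV treats its asymptotics, Section V gives the order-optimal design, and Section VI gives lower bounds. The longer proofs are in the Appendix.

*Notations:* For symmetric matrices, $A\ge B$ ($A>B$) means that $A-B$ is positive semidefinite (definite). We write $\langle A,B\rangle=\mathrm{tr}(AB)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. $A^\dagger$ is the pseudoinverse, $\mathbf 1_i$ is the $i$th coordinate vector, and $z_+=\max\{z,0\}$.

## II. Problem Statement

The sensor observes
$$x_k=H_k^\top\theta+\nu_k,\qquad k\ge1, \tag{1}$$
where $\theta\in\mathbb R^n$ is unknown and the $\nu_k\in\mathbb R^m$ are i.i.d. $\mathcal N(0,\Sigma)$. The matrix $\Sigma>0$ and the deterministic matrices $H_k\in\mathbb R^{n\times m}$ are known at both ends. Put
$$y_k=\Sigma^{-1/2}x_k,\quad G_k=H_k\Sigma^{-1/2},\quad F_k=G_kG_k^\top,\quad J_N=\sum_{k=1}^NF_k,$$
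and let $g_{k,1},\dots,g_{k,m}$ be the columns of $G_k$. Then $y_k=G_k^\top\theta+\xi_k$ with $\xi_k\sim\mathcal N(0,I)$, and $J_N^{-1}$ is the full-data CRLB.

The sensor sends $x_k$ over a lossless channel if $\gamma_k=1$ and is silent if $\gamma_k=0$. The estimator holds $\mathcal Z_N=\{(\gamma_k,\gamma_kx_k):k\le N\}$, whose Fisher information we denote by $\mathcal I_N$. The number of packets is $K_N=\sum_{k\le N}\gamma_k$. Each result will say which of the following conditions it uses.

*Assumption 1:* $\lambda_{\min}(J_N)\to\infty$.

*Assumption 2:* $h:=\sup_k\mathrm{tr}F_k<\infty$.

*Assumption 3:* There is $\varsigma>0$ such that $J_N\ge\varsigma NI$ for all large $N$.

Assumption 1 is necessary for consistent estimation even with full data. Assumptions 2 and 3 are those of [1].

A *design* specifies at each time an index $i_k\in\{1,\dots,m\}$, a probability $p_k\in[0,1]$ and a weight $w_k\ge1$, as functions of $\gamma_1,\dots,\gamma_{k-1}$. Both ends can compute them, so no feedback is needed. Write
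$$g_k=g_{k,i_k},\qquad W_k=I+(w_k-1)\mathbf 1_{i_k}\mathbf 1_{i_k}^\top .$$
The sensor maintains a vector and a matrix, starting from $b_0=0$ and $B_0=0$:
$$b_k=b_{k-1}+G_k(I-\gamma_kW_k)y_k,\qquad B_k=B_{k-1}+G_k(I-\gamma_kW_k)G_k^\top. \tag{2}$$

We call a design *admissible* if, whenever $w_k>1$, we have $p_k>0$, $B_{k-1}>0$ and
$$w_kp_k^2+(w_k-1)a_k\le1,\qquad a_k:=g_k^\top B_{k-1}^{-1}g_k. \tag{3}$$
This is required along every history in which $\gamma_j=1$ only if $p_j>0$, and $\gamma_j=0$ only if $p_j<1$.

The sensor transmits with probability $\eta_k$, using fresh randomness. If $w_k=1$, then $\eta_k=p_k$. If $w_k>1$, then
$$\eta_k=\frac{p_k}{q_k}\exp\left(-\frac{(q_k^{-2}-1)\,e_k^2}{2(1+a_k)}\right), \tag{4}$$
where
$$e_k=\mathbf 1_{i_k}^\top y_k-g_k^\top B_{k-1}^{-1}b_{k-1},\qquad q_k=\sqrt{\frac{1-(w_k-1)a_k}{w_k}}.$$
Condition (3) gives $0<p_k\le q_k<1$, so $\eta_k$ is a probability.

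*Remark 1:* The residual $e_k$ compares the current measurement with a prediction from information that has not yet been delivered. This use of withheld data is the one resource we add to the model of [1]. Proposition 1 shows that it is necessary.

## III. Maximum Likelihood Estimation With Selected Measurements

We first show that the delivered and the withheld data both remain Gaussian.

*Lemma 1:* Under an admissible design, the following hold for every $\theta$ and $k$.

1) $\Pr\{\gamma_k=1\mid\mathcal Z_{k-1}\}=p_k$.
2) Given $\mathcal Z_{k-1}$ and $\gamma_k=1$, $y_k\sim\mathcal N(G_k^\top\theta,W_k^{-1})$.
3) Given $\mathcal Z_k$, $b_k\sim\mathcal N(B_k\theta,B_k)$. In particular, $B_k\ge0$.

*Proof:* Part 3 holds for $k=0$. Assume it for $k-1$, condition on $\mathcal Z_{k-1}$, and drop the time indices. Then $b=b_{k-1}\sim\mathcal N(B\theta,B)$ and $y\sim\mathcal N(G^\top\theta,I)$ are independent. Put $s=b+Gy$, which has law $\mathcal N((B+F)\theta,B+F)$.

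If $w=1$, then $\gamma$ is independent of $(b,y)$, and $b_k$ equals $s$ or $b$ according as $\gamma=0$ or $1$. All three parts follow.

Let $w>1$. Then $e\sim\mathcal N(0,1+a)$, and
$$\mathrm{Cov}(s,e)=g-BB^{-1}g=0,\qquad\mathrm{Cov}(y,e)=\mathbf 1_i .$$
Hence $e$ is independent of $(s,\tilde y)$, where $\tilde y=y-\mathbf 1_ie/(1+a)$. The trigger depends on $(b,y)$ only through $e$, so $(\gamma,e)$ is also independent of $(s,\tilde y)$. When $\gamma=0$ we have $b_k=s$, which proves part 3 in that case.

The product of (4) and the $\mathcal N(0,1+a)$ density is $p$ times the $\mathcal N(0,q^2(1+a))$ density. This proves part 1. It also shows that, given $\gamma=1$, the pair $(s,y)=(s,\tilde y+\mathbf 1_ie/(1+a))$ is Gaussian. Its mean, the covariance of $s$, and $\mathrm{Cov}(s,y)=G$ are unchanged by the conditioning. Since $1-q^2=(1+a)(1-1/w)$, the covariance of $y$ becomes
$$I-\frac{1-q^2}{1+a}\mathbf 1_i\mathbf 1_i^\top=W^{-1}.$$
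This proves part 2.

Finally, given $\gamma=1$, the vector $b_k=s-GWy$ is uncorrelated with $y$, and hence independent of it. Its covariance is $B+F-GWG^\top=B_k$ and its mean is $B_k\theta$. ■

Define the received information matrix
$$A_N=\sum_{k=1}^N\gamma_kG_kW_kG_k^\top .$$
By (2), information is conserved:
$$A_N+B_N=J_N. \tag{5}$$

*Theorem 1:* Consider (1) with any admissible design.

1) The law of $\{\gamma_k\}$ does not depend on $\theta$, and $\mathcal I_N=\mathbb E[A_N]$. An MLE based on $\mathcal Z_N$, unique when $A_N>0$, is
$$\hat\theta_N=A_N^\dagger\sum_{k=1}^N\gamma_kG_kW_ky_k. \tag{6}$$
2) Given $\{\gamma_k\}$, we have $\hat\theta_N\sim\mathcal N(\theta,A_N^{-1})$ whenever $A_N>0$.
3) Almost surely on the event $\{\lambda_{\min}(A_N)\to\infty\}$, $\hat\theta_N\to\theta$.

*Proof:* By Lemma 1, the likelihood is proportional to
$$\prod_{k=1}^Np_k^{\gamma_k}(1-p_k)^{1-\gamma_k}\prod_{k\le N:\,\gamma_k=1}\mathcal N(y_k;G_k^\top\theta,W_k^{-1}).$$
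The quantities $p_k$ and $W_k$ depend only on earlier indicators. Thus the first product is the law of the indicators. Given the indicators, the received $y_k$ are independent with laws $\mathcal N(G_k^\top\theta,W_k^{-1})$. As this holds for every horizon, it holds given the whole sequence $\{\gamma_k\}$. Parts 1 and 2 are now the formulas of weighted least squares.

For part 3, condition on a sequence $\{\gamma_k\}$ with $\lambda_{\min}(A_N)\to\infty$. For large $N$ and $M\ge N$, we have $\mathrm{Cov}(\hat\theta_N,\hat\theta_M)=A_M^{-1}$. The increments $\hat\theta_N-\hat\theta_{N+1}$ are therefore independent centered Gaussian vectors, with summable covariances $A_N^{-1}-A_{N+1}^{-1}$. By Kolmogorov's theorem on independent series, $\hat\theta_N$ converges almost surely. The limit is $\theta$ because $A_N^{-1}\to0$. ■

Once $A_k>0$, the estimate can be updated by
$$\hat\theta_k=\hat\theta_{k-1}+\gamma_kA_k^{-1}G_kW_k\big(y_k-G_k^\top\hat\theta_{k-1}\big).$$

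*Example 1:* Let $n=m=H_k=\Sigma=1$, and suppose that the first $100$ measurements were withheld, so that $B_{100}=100$. The choice $p_{101}=1/100$, $w_{101}=100$ satisfies (3) with equality. If $x_{101}$ is sent, its law is exactly $\mathcal N(\theta,1/100)$. One raw measurement then carries the information of a hundred.

## IV. Asymptotic Analysis Without Persistent Excitation

By (5), the loss is $B_N$. A good design must keep $B_N$ small, yet large enough for (3) to permit large weights. We do this with two barriers.

Suppose that $J_k>0$ for some $k$, and let $k_0$ be the first such time. Fix a nonincreasing sequence $\varepsilon_k\in(0,1]$ and define the tolerance
$$T_N=2J_{k_0}+\sum_{k_0<k\le N}\varepsilon_kF_k,\qquad N\ge k_0 .$$

**Algorithm 1: Barrier design**

*Initialization:* Set $p_k=0$ and $w_k=1$ for $k\le k_0$.

*Repeat:* For $k>k_0$, put $\bar C=T_k-B_{k-1}$ and compute
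$$\alpha_i=g_{k,i}^\top B_{k-1}^{-1}g_{k,i},\quad\beta_i=g_{k,i}^\top\bar C^{-1}g_{k,i},\quad\alpha=\sum_{i=1}^m\alpha_i,\quad\beta=\sum_{i=1}^m\beta_i .$$

(a) If $\beta>\varepsilon_k/(20m^2)$, set $p_k=w_k=1$.

(b) Otherwise, if $\alpha\ge2\beta$, set $p_k=0$ and $w_k=1$.

(c) Otherwise, set $p_k=10m\beta/\varepsilon_k$ and $w_k=1+m(1-p_k)/p_k$. Choose $i_k$ to maximize $(1-(w_k-1)\alpha_i)(1+(w_k-1)\beta_i)$.

The next bound holds at every horizon and needs none of Assumptions 1–3. It is proved in the Appendix.

*Theorem 2:* Algorithm 1 is well defined and admissible. For every $N\ge k_0$,
$$J_N-T_N\le A_N\le J_N\quad\text{with probability one}, \tag{7}$$
and
$$\mathbb E[K_N]\le\frac{40m^2}{\varepsilon_N^2}\ln\frac{\det J_N}{\det J_{k_0}}. \tag{8}$$

Letting $\varepsilon_k$ decrease slowly gives our strengthening of [1, Theorems 3 and 4].

*Theorem 3:* Let Assumption 1 hold, and let $\omega_N\to\infty$ be any positive sequence. Run Algorithm 1 with $\varepsilon_k=\min\{1,(\inf_{j\ge k}\omega_j)^{-1/4}\}$. For every $\theta$, the MLE (6) has the following properties.

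1) Consistency: $\hat\theta_N\to\theta$ almost surely.
2) Exact unbiasedness: $\mathbb E[\hat\theta_N]=\theta$ for all $N$ beyond a time that does not depend on $\theta$.
3) Full-data efficiency: $J_N^{1/2}(\hat\theta_N-\theta)\xrightarrow{d}\mathcal N(0,I)$ and $J_N^{1/2}\mathrm{Cov}(\hat\theta_N)J_N^{1/2}\to I$.
4) Communication: $\mathbb E[K_N]=o(\omega_N\ln\det J_N)$. If also Assumption 2 holds and $\omega_N=O(\ln N)$, then $K_N/N\to0$ almost surely.

*Proof:* For $k_0\le M\le N$ we have $T_N\le T_M+\varepsilon_MJ_N$. Since $\varepsilon_M\to0$ and $\lambda_{\min}(J_N)\to\infty$, the deterministic numbers $\delta_N=\lambda_{\max}(J_N^{-1/2}T_NJ_N^{-1/2})$ tend to zero. By (7), whenever $\delta_N<1$,
$$I\le J_N^{1/2}A_N^{-1}J_N^{1/2}\le(1-\delta_N)^{-1}I .$$
Parts 1–3 now follow from Theorem 1.

The first claim of part 4 follows from (8) and $\varepsilon_N^{-2}\le\max\{1,\omega_N^{1/2}\}$. Under the additional hypotheses, $\mathbb E[K_N]=O(\ln^2N)$. Hence $\sum_j2^{-j}K_{2^{j+1}}$ has finite mean, and its terms tend to zero almost surely. Since $K_N$ is nondecreasing, $K_N/N\to0$. ■

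*Remark 2:* At time $k$, Algorithm 1 uses only the regressors seen so far. Theorem 2 therefore also holds conditionally on random regressors that are independent of the noise and observed at both ends.

## V. An Order-Optimal Design of the Scheduling Parameters

For a fixed relative loss $\varepsilon$, the bound (8) is of order $\varepsilon^{-2}$. Under the assumptions of [1], it can be reduced to order $\varepsilon^{-1}$. We need two preliminary results.

*Lemma 2:* Let $\mathcal X_1,\mathcal X_2,\dots$ be finite sets of symmetric matrices of norm at most $L$, each containing $0$ in its convex hull. There are $X_k\in\mathcal X_k$ with $\|\sum_{k\le N}X_k\|\le L\sqrt N$ for all $N$.

*Proof:* Choose $X_k$ with $\langle X_k,\sum_{j<k}X_j\rangle\le0$. The squared norm of the sum grows by at most $L^2$ per step. ■

On the space of symmetric $n\times n$ matrices, of dimension $d=n(n+1)/2$, consider the probability density
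$$\mu(D)\propto(1-\|D\|^2)_+^6 .$$
For $\|D\|<1$ and $0<\|v\|\le1$, define
$$r(D,v)=\left(1-\frac{\mu(D+v)}{\mu(D)}\right)_+,\qquad\hat w(D,v)=1+\frac{2\langle D,v\rangle}{\|v\|^2}.$$
A *$v$-step* moves $D$ to $D+v-\hat wv$ with probability $r$, and to $D+v$ otherwise. The first point is the reflection of $D$ in the hyperplane orthogonal to $v$. For $v=0$, we put $r=0$ and leave $D$ unchanged.

*Lemma 3:* A $v$-step stays in the open unit ball and preserves $\mu$. Moreover,
$$\int r(D,v)\mu(D)\,\mathrm dD\le2n\|v\|,\qquad r(D,v)\le\frac{18\|v\|}{1-\|D\|^2}, \tag{9}$$
and $0<\hat w\le3/\|v\|$ whenever $r>0$.

In the design, silence produces the move by $v$ and a transmission produces the reflection. The construction and the proofs of Lemma 3 and of the next theorem are in the Appendix.

*Theorem 4:* Let Assumptions 2 and 3 hold, and let $0<\varepsilon<1$. There are an admissible design and a deterministic time $N_\varepsilon$ such that $A_N\ge(1-\varepsilon)J_N$ with probability one for all $N\ge N_\varepsilon$, and
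$$\limsup_{N\to\infty}\frac{\mathbb E[K_N]}{\ln N}\le\frac{93\,nh}{\varsigma\,\varepsilon}. \tag{10}$$
In particular, the MLE (6) is strongly consistent. For all large $N$, it is unbiased and $\mathrm{Cov}(\hat\theta_N)\le(1-\varepsilon)^{-1}J_N^{-1}$.

## VI. Lower Bounds on the Number of Transmissions

We now allow a much wider class of schemes. In a *causal protocol*, $\gamma_k$ and the content of the packet are arbitrary measurable functions of $x_1,\dots,x_k$ and a random seed. The seed is independent of the noise, and neither its law nor the functions depend on $\theta$. Here $\mathcal Z_N$ denotes everything received by time $N$. Feedback is covered, since the sensor can reproduce the estimator's computations.

Fix $\theta$ and put $S_N=\sum_{k\le N}G_k\xi_k$. The likelihood ratio of $\mathcal Z_N$ between $\theta+u$ and $\theta$ is
$$\mathbb E\big[\exp(u^\top S_N-\tfrac12u^\top J_Nu)\mid\mathcal Z_N\big].$$
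Differentiating at $u=0$, which Gaussian domination permits, shows that the score is $\mathbb E[S_N\mid\mathcal Z_N]$. This gives the classical missing-information identity [16]
$$J_N-\mathcal I_N=\mathbb E\big[\mathrm{Cov}(S_N\mid\mathcal Z_N)\big]. \tag{11}$$
Retaining information thus amounts to tracking a Gaussian random walk. The next bound is in the spirit of results on sampling Brownian motion, where the distortion is inversely proportional to the number of samples [17].

*Theorem 5:* Let Assumptions 1 and 2 hold. Fix any causal protocol, any $\theta$, and $0<\varepsilon\le1/80$. If $\mathcal I_N\ge(1-\varepsilon)J_N$ for all large $N$, then
$$\liminf_{N\to\infty}\frac{\mathbb E[K_N]}{\ln\det J_N}\ge\frac1{160\,n\varepsilon}. \tag{12}$$
Consequently, $J_N^{-1/2}\mathcal I_NJ_N^{-1/2}\to I$ implies $\mathbb E[K_N]/\ln\det J_N\to\infty$.

Theorems 3 and 5 give an exact criterion under Assumptions 1 and 2. A budget of $\omega_N\ln\det J_N$ expected packets, imposed for all large $N$, permits asymptotically full information if and only if $\omega_N\to\infty$.

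Under Assumptions 2 and 3, we have $\ln\det J_N\sim n\ln N$. Theorems 4 and 5 then determine the order of the tradeoff.

*Corollary 1:* Let Assumptions 2 and 3 hold, and fix $\theta$ and $0<\varepsilon\le1/80$. Let $\kappa(\varepsilon)$ be the infimum of $\limsup_N\mathbb E[K_N]/\ln N$ over schemes with $\mathcal I_N\ge(1-\varepsilon)J_N$ for all large $N$. Whether the infimum is over all causal protocols or only over admissible designs,
$$\frac1{160\,\varepsilon}\le\kappa(\varepsilon)\le\frac{93\,nh}{\varsigma\,\varepsilon}.$$

If packets may carry computed quantities, this order is easy to achieve by sending the local least squares estimate at geometrically spaced times. The corollary says that forwarding raw measurements costs only a factor independent of $\varepsilon$ and $N$.

Finally, we compare with the earlier schedulers. Call a scheduler *memoryless* if it sends $x_k$ with a probability $\eta_k(x_k,\mathcal Z_{k-1})$, using fresh randomness. This class includes the rules of [1] and [2], with fixed or adaptive references.

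*Proposition 1:* Every memoryless scheduler satisfies
$$J_N-\mathcal I_N\ge\frac\pi6\sum_{k=1}^N(1-\mathbb E[\gamma_k])^3F_k. \tag{13}$$
Under Assumptions 2 and 3, for all large $N$, the inequality $\mathcal I_N\ge\frac34J_N$ forces $\mathbb E[K_N]\ge\varsigma N/(6h)$.

## VII. Concluding Remarks

A sensor that only forwards or drops its current measurement can deliver asymptotically all of its Fisher information, with an exact closed-form MLE. For bounded regressors with diverging information, this is possible precisely when the expected packet budget grows faster than $\ln\det J_N$. Under persistent excitation, a small relative loss $\varepsilon$ costs order $\varepsilon^{-1}\ln N$ packets.

The constants in Corollary 1 do not match, and we have not proved the order $\varepsilon^{-1}$ without persistent excitation. The design of Theorem 4 is asymptotic and selects its starting points by an averaging argument, whereas Algorithm 1 is explicit. Exactness of the likelihood also relies on Gaussian noise of known covariance and on a lossless channel.

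## Appendix

*Proof of Theorem 2:* Put $C_k=T_k-B_k$. We first show by induction that $B_k>0$ and $C_k>0$. At time $k_0$ both equal $J_{k_0}$. For $k>k_0$, drop the index from $\varepsilon_k,p_k,w_k,F_k$, and note that $\bar C=C_{k-1}+\varepsilon F>0$. With $X=B_k-B_{k-1}$, we have $C_k=\bar C-X$.

In case (a), $X=0$. In cases (b) and (c), silence gives $X=F$, and $\bar C-F>0$ because $\mathrm{tr}(\bar C^{-1}F)=\beta\le1/20$. In case (c) we have $0<p\le1/(2m)$, $1<w\le m/p$ and $\alpha<2\beta$. Hence, for every $i$,
$$wp^2\le\tfrac12,\qquad(w-1)\alpha_i\le\frac{2m\beta}p=\frac\varepsilon5. \tag{14}$$
This proves (3). A transmission gives $X=-(w-1)g_kg_k^\top$, which leaves $B_k>0$ by (14) and clearly leaves $C_k>0$. The design is therefore admissible, and (7) follows from (5).

Now put $\Psi_k=\ln\det B_k+\ln\det C_k$. Since $-\ln\det(I-M)\ge\mathrm{tr}M$ for $0\le M<I$, we have $\ln\det\bar C-\ln\det C_{k-1}\ge\varepsilon\beta$. Thus
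$$\Psi_k-\Psi_{k-1}\ge\varepsilon\beta+Y,\qquad Y=\ln\det(I+B_{k-1}^{-1}X)+\ln\det(I-\bar C^{-1}X).$$
We claim that
$$\mathbb E[\Psi_k-\Psi_{k-1}\mid\mathcal Z_{k-1}]\ge\frac{\varepsilon^2p}{20m^2}. \tag{15}$$

In case (a), $Y=0$ and $\varepsilon\beta>\varepsilon^2/(20m^2)$, so (15) holds.

For silence, we use $\det(I\pm M)\ge1\pm\mathrm{tr}M$, valid for $M\ge0$, with $\mathrm{tr}M<1$ in the case of the minus sign. This gives $Y\ge\ln((1+\alpha)(1-\beta))$. In case (b), this is at least $\ln((1+2\beta)(1-\beta))\ge0$, so (15) holds.

In case (c), use $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. Silence gives
$$Y\ge\alpha-\beta-(\alpha^2+\beta^2).$$
A transmission gives $Y=\ln(1-(w-1)\alpha_{i_k})+\ln(1+(w-1)\beta_{i_k})$. By the choice of $i_k$, this is at least its average over $i$, so
$$Y\ge-\frac{w-1}m(\alpha-\beta)-\frac{(w-1)^2}m(\alpha^2+\beta^2).$$
Since $p(w-1)/m=1-p$, the linear terms cancel in expectation:
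$$\mathbb E[Y\mid\mathcal Z_{k-1}]\ge-(\alpha^2+\beta^2)\left(1-p+\frac{m(1-p)^2}p\right)\ge-\frac{5m\beta^2}p=-\frac{\varepsilon\beta}2 .$$
The expected increase of $\Psi_k$ is therefore at least $\varepsilon\beta/2=\varepsilon^2p/(20m)$. This proves (15).

By concavity, $\Psi_N\le2\ln\det(T_N/2)\le2\ln\det J_N$, while $\Psi_{k_0}=2\ln\det J_{k_0}$. Summing (15) and using $\varepsilon_k\ge\varepsilon_N$ gives (8). ■

*Proof of Lemma 3:* Assume $v\ne0$, and let $R$ be the reflection. It preserves norms, and the move to $D+v$ has probability zero if $\mu(D+v)=0$. So the step stays in the open ball. Starting from $\mu$, the density after the step is
$$\min\{\mu(D-v),\mu(D)\}+\big(\mu(RD)-\mu(RD+v)\big)_+ .$$
Since $RD+v=R(D-v)$ and $\mu\circ R=\mu$, this equals $\mu(D)$.

Let $z=\langle D,v\rangle/\|v\|$. The difference $\mu(D)-\mu(D+v)$ is nonnegative for $z>-\|v\|/2$ and nonpositive otherwise. Integrating over this half-space gives
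$$\int r\mu\,\mathrm dD=\Pr\nolimits_\mu\{|z|\le\|v\|/2\}.$$
Under $\mu$, the density of $z$ is proportional to $(1-z^2)_+^\ell$, where $\ell=6+(d-1)/2\le6n^2$. The normalizing integral is at least $\int(1-\ell z^2)_+\mathrm dz=4/(3\sqrt\ell)$. Hence this density is at most $2n$, which proves the first bound in (9).

If $r>0$, then $\|D+v\|>\|D\|$. This is equivalent to $\hat w>0$, and $\hat w\le1+2/\|v\|\le3/\|v\|$. In that case $r=1-(1-\zeta)_+^6\le6\zeta$, where
$$\zeta=\frac{\|D+v\|^2-\|D\|^2}{1-\|D\|^2}\le\frac{3\|v\|}{1-\|D\|^2}.$$
This proves the second bound. ■

*Proof of Theorem 4:* Constants in $O(\cdot)$ may depend on $n,m,h,\varsigma,\varepsilon$. They do not depend on the history, the starting points, or the integer $j_0$ below.

1) *Construction.* Apply Lemma 2 to the sets $\{(1-\varepsilon/2)F_k,\,-(\varepsilon/2)F_k\}$. This gives a deterministic set $\mathcal R$ of *reserved* times with
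$$\sum_{k\le N,\,k\in\mathcal R}F_k=\frac\varepsilon2J_N+O(\sqrt N). \tag{16}$$
Apply it again to $\{F_k-mg_{k,i}g_{k,i}^\top:i\le m\}$ for $k\notin\mathcal R$. This gives deterministic indices $i_k$ such that the matrices $V_k=mg_kg_k^\top$ satisfy
$$\sum_{k\le N,\,k\notin\mathcal R}(F_k-V_k)=O(\sqrt N). \tag{17}$$

Fix a large integer $j_0$. Set $p_k=0$ and $w_k=1$ if $k\le2^{j_0}$ or $k\in\mathcal R$. For $j\ge j_0$, phase $j$ consists of the times $2^j<k\le2^{j+1}$. In this phase put
$$t=t_j=\frac{\varepsilon\varsigma2^j}{32},\qquad v_k=\frac{V_k}t .$$
Then $\|v_k\|\le mh/t\le1$ for large $j_0$.

Each phase has a state $D$, which starts at a point of the open unit ball chosen in step 3. Before each unreserved time, test whether both of the following hold:

- $1-\|D\|^2\ge t^{-1/3}$;
- at most $t/h-1$ packets have been sent in the phase.

As long as all tests in the phase have succeeded, call the time *regular* and set
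$$p_k=r(D,v_k),\qquad w_k=1+m\hat w(D,v_k),$$
with $w_k=1$ if $p_k=0$. Then replace $D$ by $D+v_k-\gamma_k\hat wv_k$. From the first failed test onward, set $p_k=w_k=1$ at all remaining unreserved times of the phase. We call this the *fallback*.

2) *Loss and admissibility.* At a reserved time, $B_k-B_{k-1}=F_k$. At a fallback time, this increment is zero. At a regular time it is
$$F_k-\gamma_k(F_k+\hat wV_k)=(F_k-V_k)+t(D_{\rm new}-D_{\rm old})-\gamma_kF_k .$$
The regular times form an initial segment of the unreserved times of a phase. Over any such segment of phase $j$, the first terms sum to $O(2^{j/2})$ by (17). The second terms telescope to a matrix of norm at most $2t_j$. The third terms sum to a matrix of norm at most $t_j$, by the test on the packet count.

Add the phases and use (16). For $2^j\le N\le2^{j+1}$, we obtain
$$B_N=\frac\varepsilon2J_N+Q+E_N,\qquad\|E_N\|\le6t_j+O(2^{j/2})\le7t_j,$$
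provided that $j_0$ is large. Here $Q=\sum_{k\le2^{j_0},\,k\notin\mathcal R}F_k\ge0$ is a fixed matrix. For large $j_0$, Assumption 3 gives $\varepsilon J_N\ge32t_jI$. Hence
$$9t_jI\le B_N\le\frac{23}{32}\varepsilon J_N+Q. \tag{18}$$
The upper bound is at most $\varepsilon J_N$ beyond a deterministic time. By (5), this is the required bound on $A_N$.

At a regular time with $p_k>0$, (18) gives $a_k\le\|g_k\|^2/(9t)=\|v_k\|/(9m)$. Lemma 3 and the first test give $w_k-1\le3m/\|v_k\|$ and $p_k\le18\|v_k\|t^{1/3}$. Therefore
$$(w_k-1)a_k\le\tfrac13,\qquad w_kp_k^2\le\frac{4m}{\|v_k\|}\big(18\|v_k\|t^{1/3}\big)^2\le1296\,m^2h\,t^{-1/3}\le\tfrac12,$$
again for large $j_0$. The design is admissible for every choice of starting points.

3) *Packet count.* Suppose for the moment that the starting point of phase $j$ has law $\mu$. By Lemma 1, the state performs $v_k$-steps until the fallback. Couple it with a walk that continues these steps throughout the phase. By Lemma 3, that walk has law $\mu$ at every time.

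Since $\|V_k\|=\mathrm{tr}V_k$, (9) and (17) bound the expected number of regular packets by
$$\frac{2n}{t}\sum_{2^j<k\le2^{j+1},\,k\notin\mathcal R}\mathrm{tr}V_k\le\frac{64nh}{\varsigma\varepsilon}+O(2^{-j/2}).$$

Next, $\Pr_\mu\{1-\|D\|^2<s\}=O(s^7)$, because the density is $O(s^6)$ on a shell of volume $O(s)$. By a union bound, the first test causes the fallback with probability $O(2^jt^{-7/3})=O(2^{-4j/3})$.

At regular times, $p_k\le18mh\,t^{-2/3}$. The number of regular packets is thus stochastically dominated by a binomial variable with mean $O(2^{j/3})$ and second moment $O(2^{2j/3})$. By Markov's inequality for the square, the second test also causes the fallback with probability $O(2^{-4j/3})$.

A fallback costs at most $2^j$ packets. The expected number of packets in phase $j$ is therefore at most
$$\frac{64nh}{\varsigma\varepsilon}+O(2^{-j/3}).$$
Given the starting point, this expectation depends on neither $\theta$ nor the earlier phases. Some deterministic starting point does no worse than the average over $\mu$, and we fix one for each phase. At most $\log_2N+1$ phases begin by time $N$, and $64/\ln2<93$. This proves (10). The claims about the MLE follow from Theorem 1. ■

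*Proof of Theorem 5:* Choose $N_1$ such that $J_{N_1}>0$ and the hypothesis holds for all $N\ge N_1$. Let $N_1\le M<N$, and suppose that some vector $u$ satisfies
$$\sigma^2:=u^\top(J_N-J_M)u>40\varepsilon\,u^\top J_Nu. \tag{19}$$
Let $\mathcal E$ be the event that no packet is sent in $(M,N]$. On $\mathcal E$, the data $\mathcal Z_N$ are determined by $\mathcal Z_M$. Hence $u^\top\mathbb E[S_N\mid\mathcal Z_N]=\varphi(\mathcal Z_M)$ on $\mathcal E$, for some measurable $\varphi$.

The variable $U=u^\top S_N-\varphi(\mathcal Z_M)$ is the sum of $u^\top(S_N-S_M)\sim\mathcal N(0,\sigma^2)$ and an independent variable. Therefore $\Pr\{|U|<\sigma/2\}\le1/\sqrt{2\pi}<0.4$. By (11),
$$\varepsilon\,u^\top J_Nu\ge\mathbb E[U^2;\mathcal E]\ge\frac{\sigma^2}4\big(\Pr\{\mathcal E\}-0.4\big).$$
Together with (19), this gives $\Pr\{\mathcal E\}<1/2$.

Define $N_{l+1}$ as the first $N>N_l$ for which (19) holds for some $u$ with $M=N_l$. It is finite by Assumption 1. Each interval $(N_l,N_{l+1}]$ contains a packet with probability greater than $1/2$. Thus $\mathbb E[K_N]\ge(l-1)/2$ for $N\ge N_l$.

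By minimality, $(1-40\varepsilon)J_{N_{l+1}-1}\le J_{N_l}$. Also, $\ln\det J_N-\ln\det J_{N-1}\le h/\lambda_{\min}(J_{N-1})\to0$. Since $40\varepsilon\le1/2$,
$$\ln\det J_{N_{l+1}}-\ln\det J_{N_l}\le-n\ln(1-40\varepsilon)+o(1)\le80n\varepsilon+o(1).$$
Hence $\ln\det J_N\le(80n\varepsilon+o(1))\,l$ for $N_l\le N<N_{l+1}$, which proves (12). The last assertion follows by letting $\varepsilon\to0$. ■

*Proof of Proposition 1:* Let $\bar p_k=\Pr\{\gamma_k=0\mid\mathcal Z_{k-1}\}$, and let $f_k$ be the density of $x_k$. Each withheld $x_k$ enters the joint density of the measurements and indicators only through the factor $f_k(x_k)(1-\eta_k(x_k,\mathcal Z_{k-1}))$. Given $\mathcal Z_N$, the withheld measurements are therefore independent, with densities at most $f_k/\bar p_k$.

For a withheld measurement and a unit vector $u$, the conditional density of $u^\top\xi_k$ is thus at most $1/(\bar p_k\sqrt{2\pi})$. A density bounded by $L$ has variance at least $1/(12L^2)$, the value for the uniform density. So $\mathrm{Cov}(\xi_k\mid\mathcal Z_N)\ge(\pi/6)\bar p_k^2I$ when $\gamma_k=0$. By (11),
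$$J_N-\mathcal I_N\ge\frac\pi6\sum_{k=1}^N\mathbb E[(1-\gamma_k)\bar p_k^2]F_k=\frac\pi6\sum_{k=1}^N\mathbb E[\bar p_k^3]F_k .$$
Jensen's inequality gives (13).

Since $(1-z)^3\ge1-3z$ on $[0,1]$ and $F_k\le hI$, the right side of (13) is at least $(\pi/6)(J_N-3h\,\mathbb E[K_N]I)$. If $\mathcal I_N\ge\frac34J_N$ and $J_N\ge\varsigma NI$, then $(\pi/2)h\,\mathbb E[K_N]\ge(\pi/6-1/4)\varsigma N$. This implies the last claim. ■

## References

[1] D. Han, K. You, L. Xie, J. Wu, and L. Shi, "Optimal parameter estimation under controlled communication over sensor networks," *IEEE Trans. Signal Process.*, vol. 63, no. 24, 2015.

[2] K. You, L. Xie, and S. Song, "Asymptotically optimal parameter estimation with scheduled measurements," *IEEE Trans. Signal Process.*, vol. 61, no. 14, pp. 3521–3531, 2013.

[3] D. Berberidis, V. Kekatos, and G. B. Giannakis, "Online censoring for large-scale regressions with application to streaming big data," *IEEE Trans. Signal Process.*, vol. 64, 2016.

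[4] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[5] J. Wu, X. Ren, D. Han, D. Shi, and L. Shi, "Finite-horizon Gaussianity-preserving event-based sensor scheduling in Kalman filter applications," *Automatica*, vol. 72, pp. 100–107, 2016.

[6] E. J. Schmitt, B. Noack, W. Krippner, and U. D. Hanebeck, "Gaussianity-preserving event-based state estimation with an FIR-based stochastic trigger," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[7] G. Fellouris, "Asymptotically optimal parameter estimation under communication constraints," *Ann. Statist.*, vol. 40, 2012.

[8] X. Liu, J. Ke, M. Shao, and Y. Zhao, "Asymptotically efficient recursive identification under one-bit communications achieving original CRLB," arXiv:2603.11964, 2026.

[9] Y. Ma, R. Nowak, P. Rigollet, X. Zhang, and X. Zhu, "Teacher improves learning by selecting a training subset," in *Proc. AISTATS*, 2018.

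[10] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, "Data fission: Splitting a single data point," *J. Amer. Statist. Assoc.*, vol. 120, 2025.

[11] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[12] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," arXiv:1604.05448, 2016.

[13] Y. P. Liu, A. Sah, and M. Sawhney, "A Gaussian fixed point random walk," in *Proc. ITCS*, 2022.

[14] G. Smirnov and R. Vershynin, "Discrepancy and Fisher information," arXiv:2605.13107, 2026.

[15] P. Gustafson, "A guided walk Metropolis algorithm," *Statist. Comput.*, vol. 8, 1998.

[16] T. A. Louis, "Finding the observed information matrix when using the EM algorithm," *J. Roy. Statist. Soc. B*, vol. 44, 1982.

[17] M. Rabi, G. V. Moustakides, and J. S. Baras, "Adaptive sampling for linear state estimation," *SIAM J. Control Optim.*, vol. 50, 2012.
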